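# Ashenhurst–Curtis Decomposition of OBDDs: Polynomial Time for Every Fixed Number of Wires

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ashenhurst–Curtis decomposition writes a Boolean function as $f=g(h(x_A),x_B)$, where the variables of the *bound set* $A$ affect the output only through a signal $h$ with at most $r$ values. The difficult step is to choose $A$. For $r=2$, a classical theorem of Ashenhurst leads to polynomial-time algorithms. To our knowledge, no such algorithm was known for any $r\ge 3$.

We show that, for a completely specified function given by an ordered binary decision diagram (OBDD) $D$ of arbitrary width, a bound set of prescribed size can be found, and all such sets counted, in deterministic time $c(r)\cdot|D|^{O(r)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. More generally, for every fixed finite table $g$, we find in polynomial time a decomposition $f=g(h_1,\dots,h_m)$, if one exists, whose factors are arbitrary functions on unknown disjoint sets of variables of prescribed sizes. If $f$ is given by a Boolean circuit, these sets can be found in polynomial time with a SAT oracle. The algorithms rest on a structure theorem: for every nonzero Boolean function of $n$ variables, the sets whose decomposition chart has rank at most $r$ form a disjoint union of at most $(n+1)^{2r-2}$ lattices.

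## 1 Introduction

A function of many variables is easier to understand, and cheaper to implement, when a group of its variables can be replaced by a short summary. Ashenhurst [1], Curtis [10], and Roth and Karp [18] formalized this idea as an identity

$$f(x)=g\bigl(h_1(x_A),\dots,h_k(x_A),\,x_B\bigr),$$

where $(A,B)$ partitions the variables and $h_1,\dots,h_k$ are the *wires* leaving the bound set $A$. Such decompositions are used to map logic into lookup tables [13, 20] and to discover intermediate concepts in machine learning [21].

For a given $A$, the criterion is simple. A decomposition with $k$ wires exists if and only if the assignments to $A$ induce at most $2^k$ distinct subfunctions. The number of these subfunctions is the *multiplicity* $\mu(A)$, traditionally called the column multiplicity. The problem is to find a set of small multiplicity among exponentially many candidates.

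For one wire, Ashenhurst showed that the bound sets are organized in a tree, and this tree can be computed efficiently from an OBDD [2] or from a positive DNF [3]. For more wires, the methods we are aware of enumerate candidate sets or choose them heuristically [13, 20, 21]. For functions given by circuits, SAT and QBF encodings have been developed for related special cases [7, 14].

De Oliveira Oliveira and Van den Broeck [15] recently studied decomposition from the viewpoint of parameterized complexity. They decide in fixed-parameter linear time whether a function given by an OBDD is a prescribed combination of $k$ factors of width at most $p$ from a prescribed class. Every such function has width at most $p^k$. This leaves open the classical situation, in which the connections between the components are narrow but the components themselves are arbitrary.

In this work we solve the classical problem for every fixed number of wires, with no bound on the width of the input or of the factors.

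### 1.1 Our Results

All functions are completely specified. The letter $c$ denotes a computable function, not always the same one.

> **Problem name:** BoundSet
> **Given:** An OBDD $D$ for a function $f$ of $n$ variables, and numbers $r\ge1$ and $s$.
> **Parameter:** $r$.
> **Question:** Is there a set $A$ of $s$ variables with $\mu(A)\le r$?

Our main result (Corollary 4.4) states that BoundSet can be solved, and its solutions counted, in deterministic time

$$c(r)\cdot|D|^{O(r)}.$$

Unless the Exponential Time Hypothesis (ETH) fails, time $c(r)\cdot|D|^{o(r)}$ is impossible, even for $s=n/2$ (Theorem 7.1).

The algorithm is a special case of one that handles any fixed way of combining the factors.

> **Problem name:** DisjointDecomposition
> **Given:** An OBDD $D$ for $f$, a finite table $g:\Sigma_1\times\dots\times\Sigma_m\to\{0,1\}$, and numbers $n_1,\dots,n_m$.
> **Parameter:** $g$.
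> **Question:** Is there a partition $(A_1,\dots,A_m)$ of the variables with $|A_i|=n_i$, together with functions $h_i:\{0,1\}^{A_i}\to\Sigma_i$, such that $f=g(h_1,\dots,h_m)$?

This problem is solvable in polynomial time for every fixed $g$ (Theorem 4.3). It covers decompositions with a fixed number of shared variables, and decompositions into any fixed network of components. If $D$ is replaced by a circuit, the obvious upper bound for fixed $g$ is $\Sigma_2^p$. We improve this to $\mathrm{P}^{\mathrm{NP}}$ (Theorem 6.2).

One cannot proceed by listing bound sets: for the parity function, every set has multiplicity at most two. We relax multiplicity to matrix rank, and prove that the sets of rank at most $r$ split into at most $(n+1)^{2r-2}$ families, each closed under union and intersection (Theorem 3.6). Within one family, the variables can be grouped into blocks, and the blocks ordered, so that $f$ has bounded width. A finite-state computation along this order then recovers the exact multiplicities.

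## 2 Preliminaries

### 2.1 Basics

We write $[m]=\{1,\dots,m\}$. The variable set $V=\{x_1,\dots,x_n\}$ is ordered by index. For $A\subseteq V$ we put $\bar A=V\setminus A$ and $A+a=A\cup\{a\}$. We fix a function $f:\{0,1\}^V\to\{0,1\}$ that is not identically zero. All our problems are trivial for constant functions.

The *chart* $M_A$ is the matrix with entry $f(\alpha,\beta)$ in row $\alpha\in\{0,1\}^A$ and column $\beta\in\{0,1\}^{\bar A}$. Thus $\mu(A)$ is its number of distinct rows. The *rank* $\mathrm{rk}(A)$ is the rank of $M_A$ over $\mathbb Q$. Clearly $\mathrm{rk}(A)=\mathrm{rk}(\bar A)$ and $\mathrm{rk}(\emptyset)=1$.

Two assignments to $A$ are *equivalent* if their rows are equal. They remain equivalent when both are extended in the same way.

The first item below is standard, and the second is due to Cadney, Huber, Linden and Winter [6].

**Proposition 2.1.** *Let $A,B\subseteq V$.*

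1. *$\mathrm{rk}(A)\le\mu(A)\le2^{\mathrm{rk}(A)}$.*
2. *Both $\mathrm{rk}(A\cap B)$ and $\mathrm{rk}(A\cup B)$ are at most $\mathrm{rk}(A)\,\mathrm{rk}(B)$.*

*Proof.* The distinct rows span the row space, and a row is determined by its entries in a column basis. This gives Item 1.

For Item 2, write an assignment as $(u,d,e,z)$, with parts on $A\cap B$, $A\setminus B$, $B\setminus A$ and the remaining variables. Let $(e_i,z_i)$ index a column basis of $M_A$, and let $(d_j,z'_j)$ index a column basis of $M_B$. Every function $f(\cdot,d,e,z)$ is a linear combination of the functions $f(\cdot,d,e_i,z_i)$. Each of those is a linear combination of the functions $f(\cdot,d_j,e_i,z'_j)$. This bounds $\mathrm{rk}(A\cap B)$. The bound for the union follows by taking complements. ∎

### 2.2 Tables and Cores

A *table* is a map $T:\Sigma_1\times\dots\times\Sigma_m\to S$, where all sets are finite and nonempty. Fixing the $i$-th index gives a *slice* in direction $i$. When $S\subseteq\{0,1\}$, the dimension of the span of these slices is the *$i$-th rank* of $T$.

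The *reduction* of $T$ keeps one copy of each slice in each direction. Deleting a repeated slice changes neither the ranks nor the equalities among the remaining slices. Hence the reduction is unique up to renaming indices, and we do not distinguish tables that differ by such a renaming.

A *partition* is a tuple $(A_1,\dots,A_m)$ of disjoint, possibly empty, sets with union $V$. It turns $f$ into a table with index sets $\{0,1\}^{A_i}$, whose $i$-th rank is $\mathrm{rk}(A_i)$. The reduction of this table is the *core* of the partition.

We say that a table $T$ *fits* a table $g$ if there are maps $\eta_i$ such that $T(a_1,\dots,a_m)=g(\eta_1(a_1),\dots,\eta_m(a_m))$ for all indices. Fitting is transitive, and a table and its reduction fit each other. This gives the following.

**Observation 2.2.** *A partition supports a decomposition $f=g(h_1,\dots,h_m)$ if and only if its core fits $g$. In that case $\mathrm{rk}(A_i)$ is at most the $i$-th rank of $g$.*

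### 2.3 Ordered Binary Decision Diagrams

As in [15], an OBDD is a layered deterministic automaton that reads $x_1,\dots,x_n$ in order. Its size $|D|$ is its number of states, so $|D|>n$. A diagram that skips variables can be brought into this form at the cost of a factor $O(n)$.

A *restriction* of $f$ is obtained by fixing some variables. We regard it as a function on $V$ that ignores those variables. It has an OBDD of size at most $|D|$ in the same order. The next lemma is routine and is proved in Appendix A.

**Lemma 2.3.** *Let $D$ be an OBDD for $f$.*

1. *Given restrictions $f_1,\dots,f_q$, one can list in time $|D|^{O(q)}$ all patterns $(f_1(x),\dots,f_q(x))$ that occur, each with one witness $x$ and with its number of witnesses.*
2. *Given $A$ and $q$, one can find a nonsingular submatrix of $M_A$ of order $\min\{q,\mathrm{rk}(A)\}$ in time polynomial in $|D|$ and $q$.*
3. *If $\mathrm{rk}(A)\le r$, one can compute in time $|D|^{O(r)}$ a representative and an OBDD for each equivalence class of assignments to $A$.*

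In particular, the core of a given partition whose parts have rank at most $r$ can be computed in time $c(m,r)\cdot|D|^{O(r)}$.

### 2.4 Lattices

A *lattice* is a nonempty family of sets $A\subseteq V$ defined by constraints of the forms

$$a\in A,\qquad a\notin A,\qquad a\in A\Rightarrow b\in A. \tag{1}$$

It is represented by these constraints, and it is closed under union and intersection.

Let $L$ be a lattice. Then $L^+=L\cup\{\emptyset,V\}$ is also closed under both operations. A *chain* of $L$ is a maximal chain $\emptyset=C_0\subsetneq\dots\subsetneq C_t=V$ in $L^+$. Its *blocks* are the sets $Z_j=C_j\setminus C_{j-1}$.

**Proposition 2.4.** *A chain of $L$ can be computed in polynomial time, and every member of $L$ is a union of its blocks.*

*Proof.* The least member of $L^+$ containing a given nonempty set is found by propagating the constraints. Compute this member for each set $C_{j-1}+v$ with $v\notin C_{j-1}$, and let $C_j$ be a smallest result. This produces a maximal chain.

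For $A\in L$, the set $C_{j-1}\cup(A\cap C_j)$ belongs to $L^+$. By maximality it equals $C_{j-1}$ or $C_j$. So $A$ avoids or contains $Z_j$. ∎

## 3 Bound Sets vs Lattices

In this section we describe all sets of small rank. The main step is to extend rank to partial bipartitions in such a way that any increase is witnessed by at most two variables.

### 3.1 Generic Rank

Introduce an indeterminate $y_v$ for each $v\in V$, and let $K$ be the field of rational functions over $\mathbb Q$ in these indeterminates. For a partial assignment $\gamma$, let $y^\gamma$ be the product of the $y_v$ with $\gamma(v)=1$.

For disjoint $P,Q\subseteq V$, define a matrix with rows $\alpha\in\{0,1\}^P$ and columns $\beta\in\{0,1\}^Q$ by

$$M_{P,Q}[\alpha,\beta]=\sum_{\gamma\in\{0,1\}^{V\setminus(P\cup Q)}}f(\alpha,\beta,\gamma)\,y^\gamma .$$

Its rank over $K$ is the *generic rank* $\rho(P,Q)$. We have $\rho(P,Q)=\rho(Q,P)$, $\rho(\emptyset,\emptyset)=1$, and $\rho(A,\bar A)=\mathrm{rk}(A)$.

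**Lemma 3.1.**

1. *The function $\rho$ is monotone in both arguments.*
2. *If $P\subseteq A$, $Q\subseteq\bar A$ and $\rho(A,Q)=\mathrm{rk}(A)$, then $\rho(P,Q)=\rho(P,\bar A)$.*

*Proof.* For $a\notin P\cup Q$, the row $u$ of $M_{P,Q}$ indexed by $\alpha$ satisfies

$$u=u_0+y_a u_1, \tag{2}$$

where $u_0,u_1$ are the rows of $M_{P+a,Q}$ indexed by the two extensions of $\alpha$. The same holds for columns. This proves Item 1.

Iterating (2) gives matrices $\Lambda,\Gamma$ over $K$ with

$$M_{P,\bar A}=\Lambda M_A,\qquad M_{A,Q}=M_A\Gamma,\qquad M_{P,Q}=\Lambda M_A\Gamma.$$

Under the hypothesis of Item 2, $M_A\Gamma$ and $M_A$ have the same column space. Hence so do $\Lambda M_A\Gamma$ and $\Lambda M_A$. ∎

The next lemma is the reason for using indeterminates: they allow us to differentiate.

**Lemma 3.2.** *Let $P\subseteq A$ and $A\cap Q=\emptyset$. If $\rho(P+a,Q)=\rho(P,Q)$ for every $a\in A\setminus P$, then $\rho(A,Q)=\rho(P,Q)$.*

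*Proof.* Let $W$ be the row space of $M_{P,Q}$ over $K$. Fix $a\in A\setminus P$, and let $\partial_a$ denote entrywise differentiation with respect to $y_a$.

By (2) and the hypothesis, $M_{P+a,Q}$ also has row space $W$. The rows $u_0,u_1$ do not involve $y_a$, so $\partial_a u=u_1\in W$ for every row $u$ of $M_{P,Q}$. For $\lambda\in K$, the product rule gives

$$\partial_a(\lambda u)=(\partial_a\lambda)\,u+\lambda\,\partial_a u\in W.$$

Thus the whole space $W$ is closed under $\partial_a$, and therefore also under $1-y_a\partial_a$.

On vectors of multilinear polynomials, these two operators extract the coefficients of $y_a^1$ and $y_a^0$. Every row of $M_{A,Q}$ is obtained from a row of $M_{P,Q}$ by applying one of them for each $a\in A\setminus P$. So all rows of $M_{A,Q}$ lie in $W$. Monotonicity completes the proof. ∎

For disjoint $P$ and $Q$, let

$$\mathcal T(P,Q)=\{A: P\subseteq A\subseteq\bar Q,\ \mathrm{rk}(A)=\rho(P,Q)\}.$$

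**Lemma 3.3.** *Let $k=\rho(P,Q)$. The family $\mathcal T(P,Q)$ is defined by $P\subseteq A\subseteq\bar Q$ and the following constraints, where $a,b\notin P\cup Q$:*

- *$a\notin A$, whenever $\rho(P+a,Q)>k$;*
- *$b\in A$, whenever $\rho(P,Q+b)>k$;*
- *$a\in A\Rightarrow b\in A$, whenever $a\ne b$ and $\rho(P+a,Q+b)>k$.*

*In particular, it is empty or a lattice.*

*Proof.* Let $P\subseteq A\subseteq\bar Q$. If $A$ violates a constraint, then $\mathrm{rk}(A)>k$ by monotonicity.

Suppose that $A$ satisfies all constraints. Let $Q'$ be either $Q$ or a set $Q+b$ with $b\in\bar A$. Then $\rho(P+a,Q')=\rho(P,Q')=k$ for every $a\in A$. Lemma 3.2 gives $\rho(A,Q')=k$. This holds for all such $Q'$, so a second application of Lemma 3.2, with the two sides exchanged, gives $\rho(A,\bar A)=k$. ∎

Generic ranks of small pairs can be computed deterministically. The proof is in Appendix A.

**Lemma 3.4.** *Given an OBDD $D$ for $f$ and disjoint sets $P,Q$ of size at most $r$, one can compute $\min\{\rho(P,Q),r+1\}$ in time $2^{O(r^2)}|D|^{O(r)}$.*

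### 3.2 The Structure Theorem

We now assign to each set $A$ a canonical small pair $(P,Q)$ with $A\in\mathcal T(P,Q)$.

**Definition 3.5 (Anchor).** Start with $P_0=\emptyset$. While $\rho(P_j,\bar A)<\mathrm{rk}(A)$, let $a_{j+1}$ be the least $a\in A$ with $\rho(P_j+a,\bar A)>\rho(P_j,\bar A)$, and put $P_{j+1}=P_j+a_{j+1}$. Let $p(A)$ be the resulting sequence of variables. The *anchor* of $A$ is the pair $(p(A),p(\bar A))$. Its underlying sets $P,Q$ are the *anchor sets* of $A$.

The required variable always exists, by Lemma 3.2. The generic rank starts at one or more and increases at every step, so $|P|,|Q|\le\mathrm{rk}(A)-1$. Moreover $\rho(A,Q)=\mathrm{rk}(A)$, so Lemma 3.1(2) gives

$$\rho(P,Q)=\rho(P,\bar A)=\mathrm{rk}(A). \tag{3}$$

**Theorem 3.6.** *Let $f$ be a nonzero Boolean function of $n$ variables, and let $r\ge1$. The family $\{A:\mathrm{rk}(A)\le r\}$ is a disjoint union of at most $(n+1)^{2r-2}$ lattices. Each has the form*

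$$L=\{A: I\subseteq A\subseteq\bar O,\ \mathrm{rk}(A)=k\} \tag{4}$$

*for some $I,O\subseteq V$ and $k\le r$. Given an OBDD $D$ for $f$, these lattices and their triples $(I,O,k)$ can be computed in time $2^{O(r^2)}|D|^{O(r)}$.*

*Proof.* Group the sets of rank at most $r$ by their anchors. There are at most $(n+1)^{2r-2}$ pairs of sequences of length at most $r-1$.

Fix such a pair $(p,q)$ in which no variable is repeated. Let $P,Q$ be its underlying sets and let $k=\rho(P,Q)$. By (3), we may assume $k\le r$, and every set with anchor $(p,q)$ lies in $\mathcal T(P,Q)$. Write $p=(a_1,\dots,a_\ell)$ and $P_j=\{a_1,\dots,a_j\}$.

Let $A\in\mathcal T(P,Q)$. Monotonicity gives $\rho(A,Q)=k$. By Lemma 3.1(2), $\rho(P',\bar A)=\rho(P',Q)$ for every $P'\subseteq A$. We may therefore replace $\bar A$ by $Q$ in the definition of $p(A)$. It follows that $p(A)=p$ if and only if

- $\rho(P_0,Q)<\rho(P_1,Q)<\dots<\rho(P_\ell,Q)$, and
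- $A$ avoids the set $O_0$ of those $a\notin Q$ for which some $j<\ell$ satisfies $a<a_{j+1}$ and $\rho(P_j+a,Q)>\rho(P_j,Q)$.

Neither the first condition nor the set $O_0$ depends on $A$. Symmetrically, $p(\bar A)=q$ if and only if a condition independent of $A$ holds and $\bar A$ avoids a fixed set $I_0$.

Hence the class of $(p,q)$ is either empty or equal to (4), with $I=P\cup I_0$ and $O=Q\cup O_0$. By Lemma 3.3, it is defined by constraints of the form (1). Listing them takes $O(n^2)$ applications of Lemma 3.4, and emptiness is tested by propagation. ∎

The exponent must be linear in $r$. Let $n\ge4r$ be even, and let $f$ accept the assignments with exactly $n/2$ ones. Then $\mathrm{rk}(A)=|A|+1$ whenever $|A|\le n/2$. The union of two distinct sets of size $r-1$ has rank greater than $r$, so at least $\binom n{r-1}$ lattices are needed.

## 4 Disjoint Decomposition

Theorem 3.6 does not yet solve our problems. Multiplicity can vary within a lattice, the parts of a partition come from different lattices, and sizes are prescribed. The following object deals with all three difficulties.

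**Definition 4.1 (Catalogue).** An *$(m,r)$-catalogue* of $f$ is a directed acyclic graph with designated start and end nodes. Each edge has a label $(Y,i)$, meaning that the set $Y\subseteq V$ is placed in part $i\in[m]$. Each end node is labelled by a table. We require that:

1. the sets along every start-to-end path are disjoint and cover $V$, so that the path describes a partition;
2. this gives a bijection between such paths and the partitions $(A_1,\dots,A_m)$ with $\mathrm{rk}(A_i)\le r$ for all $i$;
3. the table at the end of a path is the core of its partition.

The next theorem is proved in Section 5.

**Theorem 4.2.** *Given an OBDD $D$ for $f$ and $m,r\ge1$, an $(m,r)$-catalogue of $f$ can be constructed in deterministic time $c(m,r)\cdot|D|^{O(mr)}$.*

Our algorithms for OBDDs follow from it.

**Theorem 4.3.** *Let $r\ge1$ bound all ranks of the table $g$. Then DisjointDecomposition can be solved in deterministic time $c(g)\cdot|D|^{O(mr)}$. Within this time one can also count the partitions that are solutions and, if there is one, output it with OBDDs for all sets $h_i^{-1}(a)$.*

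*Proof.* We may take $r$ to be the least such bound. Build an $(m,r)$-catalogue and keep the end nodes whose tables fit $g$. By Observation 2.2, the remaining paths describe exactly the partitions that support a decomposition.

For each node and each of the at most $(n+1)^m$ vectors of part sizes, count by dynamic programming the paths that reach the node with those sizes. This counts the solutions and produces one. For that solution, compute the equivalence classes and the core by Lemma 2.3(3), and find the maps $\eta_i$ by exhaustive search. Each set $h_i^{-1}(a)$ is a union of classes. It is therefore a Boolean combination of at most $r$ restrictions of $f$, and the product construction gives an OBDD for it. ∎

**Corollary 4.4.** *BoundSet can be solved, a solution found if one exists, and all solutions counted, in deterministic time $c(r)\cdot|D|^{O(r)}$.*

*Proof.* Define $g:[r]\times\{0,1\}^r\to\{0,1\}$ by $g(j,u)=u_j$. Both of its ranks equal $r$. The chart $M_A$ fits $g$ if and only if it has at most $r$ distinct rows. ∎

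## 5 Proof of Theorem 4.2

We choose one lattice for each part. We then replace $f$ by a bounded-width program that reads whole groups of variables, each over a bounded alphabet. Finally, we compute cores along this program.

### 5.1 Representatives

A block may have rank as large as $r^2$. Computing all its equivalence classes by Lemma 2.3 would take time $|D|^{O(r^2)}$. The next lemma keeps the exponent linear.

**Lemma 5.1.** *Let $L$ be a lattice whose members have rank at most $r$, with chain $C_0,\dots,C_t$ and blocks $Z_1,\dots,Z_t$. In time $2^{O(r^2)}|D|^{O(r)}$ one can compute sets $\Theta(Z_j)\subseteq\{0,1\}^{Z_j}$ of size $2^{O(r^2)}$ with the following property. For every $A\in L$, every assignment to $A$ is equivalent to one in $\prod_{Z_j\subseteq A}\Theta(Z_j)$.*

*Proof.* The sets $C_{j-1}$ and $\bar C_j$ have rank at most $r$. Compute representatives $\alpha$ and $\beta$ of their equivalence classes, and let $\mathcal K_j$ consist of the functions $z\mapsto f(\alpha,z,\beta)$ on $\{0,1\}^{Z_j}$. There are at most $4^r$ of them, and every column of $M_{Z_j}$ is among them.

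For every $r$-tuple of functions in $\mathcal K_j$, and every pattern that the tuple attains, put one witness into $\Theta(Z_j)$. The size bound is immediate, and Lemma 2.3 gives the time bound.

Fix $A\in L$. We prove the property for $A\cap C_j$ by induction on $j$. Only the steps with $Z_j\subseteq A$ need an argument. Consider an assignment $(\alpha,z)$ to $A\cap C_j$, where $z$ assigns $Z_j$. By induction, we may assume that $\alpha$ already has the required form.

Since $A\cap C_j\in L^+$, its rank is at most $r$. So the rows of its chart are determined by their entries in some columns $\beta_1,\dots,\beta_r$. The functions $f(\alpha,\cdot,\beta_1),\dots,f(\alpha,\cdot,\beta_r)$ belong to $\mathcal K_j$. Hence some $z'\in\Theta(Z_j)$ gives them the same values as $z$. Then $(\alpha,z')$ is equivalent to $(\alpha,z)$. ∎

### 5.2 Cells

Let $L_1,\dots,L_m$ be lattices whose members have rank at most $r$. Fix a chain $(C^i_j)_j$ of each $L_i$, with blocks $Z^i_j$. A *cell* is a nonempty intersection $Z^1_{j_1}\cap\dots\cap Z^m_{j_m}$. Every member of every $L_i$ is a union of cells.

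List the cells as $Y_1,\dots,Y_t$, in lexicographic order of $(j_1,\dots,j_m)$. Put $U_j=Y_1\cup\dots\cup Y_j$ and $w=r^{2m-1}$.

**Lemma 5.2.** *For every $j$, $\mathrm{rk}(U_j)\le w$ and $\mathrm{rk}(Y_j)\le w^2$.*

*Proof.* Let $Y_j$ have index $(j_1,\dots,j_m)$. Define

$$E_m=C^m_{j_m},\qquad E_i=C^i_{j_i-1}\cup\bigl(C^i_{j_i}\cap E_{i+1}\bigr)\quad(i<m).$$

By the definition of the lexicographic order, $U_j=E_1$. This expression has $2m-1$ operands, each of rank at most $r$. Also $Y_j=U_j\cap\bar U_{j-1}$. Both bounds now follow from Proposition 2.1(2). ∎

For each cell $Y$, let $\Omega_Y\subseteq\{0,1\}^Y$ consist of

- the indices of a row basis of $M_Y$, found by Lemma 2.3(2), and
- for each $i$, the restrictions to $Y$ of the members of $\Theta(Z)$, where $Z$ is the block of $L_i$ containing $Y$.

The size of $\Omega_Y$ is bounded in terms of $m$ and $r$. For a union $A$ of cells, put $\Omega_A=\prod_{Y\subseteq A}\Omega_Y$.

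**Lemma 5.3.** *Let $(A_1,\dots,A_m)$ be a partition into unions of cells, and let $T$ be the table obtained by restricting $f$ to $\Omega_{A_1}\times\dots\times\Omega_{A_m}$.*

1. *The $i$-th rank of $T$ is $\mathrm{rk}(A_i)$.*
2. *If $A_i\in L_i$ for every $i$, then the reduction of $T$ is the core of the partition.*

*Proof.* For a cell $Y$ and $z\in\{0,1\}^Y$, the function $f(z,\cdot)$ is a linear combination of the functions $f(z',\cdot)$ with $z'\in\Omega_Y$. Apply this to one cell at a time. It shows that the rows indexed by $\Omega_{A_i}$ span the row space of $M_{A_i}$. Likewise, the columns indexed by $\Omega_{\bar A_i}$ span its column space. The submatrix on these rows and columns therefore has rank $\mathrm{rk}(A_i)$. This proves Item 1.

If $A_i\in L_i$, Lemma 5.1 shows that every assignment to $A_i$ is equivalent to one in $\Omega_{A_i}$. When this holds for all $i$, the table $T$ arises from $f$ by deleting repeated slices. This proves Item 2. ∎

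### 5.3 Main Development

Compute the lattices of Theorem 3.6. They are disjoint, so each partition whose parts have rank at most $r$ satisfies $A_1\in L_1,\dots,A_m\in L_m$ for exactly one tuple $(L_1,\dots,L_m)$. We build a graph for each tuple and take the disjoint union. Fix a tuple, and let $(I_i,O_i,k_i)$ describe $L_i$ as in (4).

**The program.** Let $S_j$ be the set of equivalence classes of assignments to $U_j$ that meet $\Omega_{U_j}$. By Lemma 5.2, $|S_j|\le2^w$. Extending an assignment defines a transition map

$$\delta_j:S_{j-1}\times\Omega_{Y_j}\to S_j.$$

We compute these maps in order, storing one representative per class and testing equivalence by Lemma 2.3(1) with $q=2$. The set $S_0$ has one element. We identify the elements of $S_t$ with values of $f$.

**The tables.** A distribution of $Y_1,\dots,Y_j$ among the $m$ parts gives sets $A^j_1,\dots,A^j_m$. It also gives a table

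$$T_j:\Omega_{A^j_1}\times\dots\times\Omega_{A^j_m}\to S_j$$

that sends an assignment to its class. If $Y_j$ is placed in part $i$, then

$$T_j(\alpha_1,\dots,(\alpha_i,z),\dots,\alpha_m)=\delta_j\bigl(T_{j-1}(\alpha_1,\dots,\alpha_m),z\bigr). \tag{5}$$

Repeated slices of $T_{j-1}$ produce only repeated slices of $T_j$. Hence the reduction of $T_j$ is obtained by applying (5) to the reduction of $T_{j-1}$ and reducing again.

Suppose that the distribution extends to a partition with $A_i\in L_i$ for all $i$. Then $A_i^j=A_i\cap U_j$ has rank at most $rw$. Equivalent assignments to $A_i^j$ index equal slices of $T_j$. So the reduction of $T_j$ has at most $2^{rw}$ indices in each direction.

**The graph.** The nodes of layer $j$ are the tables $[s_1]\times\dots\times[s_m]\to S_j$ with all $s_i\le2^{rw}$. The start node is the one-entry table in layer $0$.

From each node of layer $j-1$, and for each $i\in[m]$, draw one edge labelled $(Y_j,i)$. It leads to the table obtained by applying (5) and reducing, with indices numbered by any fixed rule. Omit the edge if

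- the resulting table has more than $2^{rw}$ indices in some direction, or
- $Y_j$ meets $O_i$, or $Y_j$ meets $I_{i'}$ for some $i'\ne i$.

The end nodes are the tables in layer $t$ whose $i$-th rank is $k_i$ for every $i$.

**Correctness.** A start-to-end path describes a partition with $I_i\subseteq A_i\subseteq\bar O_i$. By Lemma 5.3(1), $\mathrm{rk}(A_i)=k_i$. Hence $A_i\in L_i$ by (4), and Lemma 5.3(2) shows that the last table is the core.

Conversely, consider a partition with $A_i\in L_i$ for all $i$. Its parts are unions of cells. None of its edges is omitted, and its last table is an end node by Lemma 5.3(1). Its path is unique, because each node has at most one outgoing edge per label.

**Running time.** The number of nodes per layer is bounded in terms of $m$ and $r$. Each tuple therefore takes time $c(m,r)\cdot|D|^{O(r)}$, and there are at most $(n+1)^{m(2r-2)}$ tuples. This proves Theorem 4.2. ∎

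## 6 Applications

We first apply the catalogue to other decomposition problems for OBDDs. We then apply the structure theorem to functions given by circuits.

### 6.1 Shared Variables, Networks and Communication

A *network* consists of $m$ boxes connected acyclically by one-bit wires, together with one output wire. It *realizes* $f$ if the variables can be partitioned among the boxes, and the boxes programmed, so that the output is $f$. Each box may compute arbitrary functions of its variables and incoming wires.

**Corollary 6.1.** *Given an OBDD $D$ for $f$ and prescribed sizes for all parts, one can decide:*

1. *whether $f=g(h(x_A,x_C),x_C,x_B)$ for some partition $(A,C,B)$ with $|C|=t$, some $g$, and some $h$ with at most $r$ values, in time $c(r,t)\cdot|D|^{O(r2^t)}$;*
2. *whether a given network with $m$ boxes, each incident with at most $d$ wires, realizes $f$, in time $c(m,d)\cdot|D|^{O(m2^d)}$;*
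3. *whether $f$ has deterministic two-party communication complexity at most $b$ under some bipartition, in time $c(b)\cdot|D|^{O(2^b)}$.*

*Proof.* Each property is unaffected by repeated slices, so it is determined by the core. By Theorem 4.2 and the dynamic program of Theorem 4.3, it suffices to bound the ranks of the parts.

In Item 1, each assignment to $C$ leaves a matrix of rank at most $r$. So all three parts have rank at most $r2^t$.

In Item 2, fix a box and sum over the at most $2^d$ valuations of its wires. This writes $f$ as a sum of products of two indicators. One says that the box respects the valuation. The other says that the remaining boxes respect it and that the output is one. So the variables of the box form a set of rank at most $2^d$.

In Item 3, the rank is at most $2^b$ by the rank lower bound for communication complexity [12]. ∎

### 6.2 Functions Given by Circuits

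The proof of Lemma 3.4 counts models, so it does not apply to circuits. Nevertheless, the lattices can be recovered without computing any generic rank.

**Theorem 6.2.** *Suppose that $f$ is given by a Boolean circuit of size $N\ge n$, and that $r\ge1$ bounds all ranks of $g$. With a SAT oracle, DisjointDecomposition can be solved, and a partition found if one exists, in deterministic time $c(g)\cdot N^{O(mr)}$.*

We use two lemmas. The first converts a circuit into an OBDD once a suitable order is known.

**Lemma 6.3.** *Let $Y_1,\dots,Y_t$ partition $V$ into nonempty sets, and suppose that every union $Y_1\cup\dots\cup Y_j$ has rank at most $w$. With a SAT oracle, one can compute in time $c(w)\cdot N^{O(1)}$ an OBDD $D'$ on disjoint groups of variables $Y'_1,\dots,Y'_t$ with the following property. Every distribution of the sets $Y_j$ among parts has the same core for $f$ as the corresponding distribution of the sets $Y'_j$ has for $D'$.*

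*Proof.* By Proposition 2.1, the assignments to $Y_j$ form at most $2^{w^2}$ classes. We find representatives one at a time. The existence of a further one is an NP question: guess it, together with columns distinguishing it from those already found.

Let $Y'_j$ consist of $w^2$ new variables, and map its assignments onto these representatives. Let $D'$ compute $f$ composed with these maps. After each group, $D'$ needs at most $2^w$ states. We construct them in order, testing each equivalence with one oracle call.

Every assignment to a union of sets $Y_j$ is equivalent to one made of representatives. Hence the two tables differ only in repeated slices. ∎

For a bit string $\sigma$ of length $j\le n$, let $f_\sigma$ be the restriction that sets $x_1,\dots,x_j$ to $\sigma$. Write $\mathrm{rk}_\sigma$, $\rho_\sigma$ and $\mathcal T_\sigma$ for the corresponding notions for $f_\sigma$. For $j<n$ we have $f_\sigma=(1-x_{j+1})f_{\sigma0}+x_{j+1}f_{\sigma1}$, and therefore

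$$\max\{\mathrm{rk}_{\sigma0}(A),\mathrm{rk}_{\sigma1}(A)\}\le\mathrm{rk}_\sigma(A)\le\mathrm{rk}_{\sigma0}(A)+\mathrm{rk}_{\sigma1}(A). \tag{6}$$

Order the strings by the post-order of the binary tree: first the subtree of $\sigma0$, then that of $\sigma1$, then $\sigma$. If $\mathrm{rk}(A)>r$, let $\sigma(A)$ be the first string with $\mathrm{rk}_\sigma(A)>r$. Otherwise let $\sigma(A)$ be the empty string.

Put $k(A)=\mathrm{rk}_{\sigma(A)}(A)$. The *type* of $A$ is the tuple $(\sigma(A),k(A),P,Q)$, where $P,Q$ are the anchor sets of $A$ for $f_{\sigma(A)}$. Although there are exponentially many strings, only polynomially many types occur.

**Lemma 6.4.** *We always have $1\le k(A)\le2r$, and $\sigma(A)$ and $k(A)$ can be computed with $O(n+r)$ oracle calls. At most $2r(n+1)^{4r}$ types occur.*

*Proof.* The inequality $\mathrm{rk}_\sigma(A)>q$ is an NP question, witnessed by a nonsingular submatrix of order $q+1$.

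Suppose that $\mathrm{rk}(A)>r$. By (6), the strings with $\mathrm{rk}_\sigma(A)>r$ are closed under taking prefixes. So $\sigma(A)$ is reached from the root by moving to the first child of rank greater than $r$ for as long as there is one. Strings of length $n$ have rank at most one. Hence $\sigma(A)$ has two children, both of rank at most $r$, and (6) gives $k(A)\le2r$.

In every type, therefore, $|P|,|Q|<2r$. It remains to show that $(k,P,Q)$ determines $\sigma$. If $k\le r$, then $\sigma$ is empty. Otherwise, let $A$ and $A'$ have types $(\sigma,k,P,Q)$ and $(\sigma',k,P,Q)$. By monotonicity and (3),

$$\mathrm{rk}_\sigma(A')\ge\rho_\sigma(P,Q)=k>r.$$

So $\sigma'$ is not later than $\sigma$. By symmetry, $\sigma=\sigma'$. ∎

*Proof of Theorem 6.2.* Take $r$ to be the least admissible bound. We maintain a collection of examined sets, initially empty. Each examined set $A$ is placed in the *bucket* $(\sigma(A),k(A),P,Q)$ for every $P\subseteq A$ and $Q\subseteq\bar A$ of size less than $2r$. One of these buckets is named by the type of $A$, although we do not know which.

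The *hull* of a nonempty bucket is the lattice defined by all constraints (1) that hold for all its members. A bucket $(\sigma,k,P,Q)$ is *uniform* if every set in its hull has $\mathrm{rk}_\sigma$ equal to $k$.

Uniformity can be tested as follows. One oracle call decides whether the hull contains a set with $\mathrm{rk}_\sigma>k$. If it does not, apply Lemma 6.3 to $f_\sigma$ and the blocks of a chain of the hull. By Lemma 2.3(2), the resulting OBDD lets us compute $\mathrm{rk}_\sigma$ on the hull in polynomial time. A second call then decides whether the hull contains a set with $\mathrm{rk}_\sigma<k$.

The algorithm repeatedly asks the oracle for a set lying outside the hulls of all currently uniform buckets, and examines it. It stops when there is no such set.

To bound the number of rounds, consider a nonempty bucket $(\sigma,k,P,Q)$ that is named by a type. Then $\rho_\sigma(P,Q)=k$, so all its members lie in $\mathcal T_\sigma(P,Q)$. By Lemma 3.3, so does its hull. Such a bucket is therefore always uniform.

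It follows that each new set either creates the bucket named by its type or violates a constraint of that bucket's hull. There are $O(n^2)$ constraints, so this happens $O(n^2)$ times per type. By Lemma 6.4, the algorithm stops after $(n+1)^{O(r)}$ rounds.

At that point the hulls of the uniform buckets cover all subsets of $V$. By (6), those with $k>r$ contain no set of rank at most $r$. Those with $k\le r$ have $\sigma$ empty. They form $(n+1)^{O(r)}$ lattices whose union is exactly $\{A:\mathrm{rk}(A)\le r\}$.

For each $m$-tuple of these lattices, form the cells of Section 5.2 and apply Lemmas 5.2 and 6.3. Then ask the oracle for a distribution of the cells that has the prescribed sizes, has all ranks at most $r$, and has a core that fits $g$. By Lemma 2.3, these conditions can be checked on $D'$ in time $c(g)\cdot N^{O(r)}$. By Observation 2.2, some tuple succeeds if and only if the instance has a solution. ∎

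## 7 A Matching Lower Bound

Chen, Huang, Kanj and Xia [8] proved that, under ETH, no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $c(k)\cdot N^{o(k)}$. We give a reduction that changes the parameter only by an additive constant.

**Theorem 7.1.** *BoundSet is W[1]-hard, even for $s=n/2$. Under ETH, this case cannot be solved in time $c(r)\cdot|D|^{o(r)}$.*

*Proof.* Consider the question whether a graph has a $(k-1)$-clique, where $k\ge4$. Add isolated vertices until there are at least $2k+4$ vertices. Then add $2k+4$ pairwise nonadjacent vertices, each adjacent to all earlier ones. The resulting graph $G=(U,E)$ is $(2k+4)$-connected. It has a $k$-clique if and only if the answer is yes. Write $e(S)$ for the number of edges of $G$ inside $S\subseteq U$, and put

$$\ell=k+\binom k2=\binom{k+1}2 .$$

Take $W=U\cup E$ as the variable set, and note that $|W|\ge2\ell$. An *incidence* is a pair consisting of an edge and one of its ends. Let $f(x)=1$ exactly when the variables of value one form an incidence. This function has an OBDD of size $O(|W|^2)$, since it suffices to remember the position of the first one.

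Let $(A,B)$ partition $W$, with $|A|\ge3$. The *trace* of $a\in A$ is the set of elements of $B$ incident with $a$. Let $\tau$ be the number of distinct nonempty traces. Let $\varepsilon_A\in\{0,1\}$ indicate whether $A$ contains an incidence, and define $\varepsilon_B$ likewise. Sorting the rows of $M_A$ by the number of ones in their index gives

$$\mu(A)=1+\tau+\varepsilon_A+\varepsilon_B. \tag{7}$$

If $A$ consists of the vertices and edges of a $k$-clique, then $|A|=\ell$ and $\mu(A)\le k+3$.

**Claim.** *If $|A|,|B|\ge\ell$ and $\mu(A)\le k+3$, then $G$ has a $k$-clique.*

If $\varepsilon_A=0$, all elements of $A$ have distinct nonempty traces. Then $\tau\ge\ell>k+2$, which is impossible. So (7) gives $\tau+\varepsilon_B\le k+1$.

Let $X=U\cap A$ and $X'=U\cap B$. Suppose that both have at least $k+2$ elements. By Menger's theorem, there is a matching of $k+2$ edges $uv$ with $u\in X$ and $v\in X'$. If $uv\in A$, its trace is $\{v\}$. If $uv\in B$, the trace of $u$ contains $uv$ and no other edge of the matching. This gives $k+2$ distinct nonempty traces, a contradiction. Two cases remain.

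*Case 1: $|X|\le k+1$.* Let $Y$ consist of the vertices of $X'$ joined to $X$ by an edge in $A$. Let $z$ count the edges in $A$ with both ends in $X'$. The edges in $A$ have $|Y|+z$ distinct nonempty traces, so $|Y|+z\le k+1$.

Every vertex is incident with at most $|X|+|Y|+z\le2k+2$ edges in $A$, and hence with at least two edges in $B$. Thus $\varepsilon_B=1$, and the vertices of $X$ have distinct nonempty traces. It follows that $|X|+|Y|+z=\tau\le k$. Now

$$\ell\le|A|\le|X|+z+e(X\cup Y)\le k+e(X\cup Y).$$

So $X\cup Y$ has at most $k$ vertices and at least $\binom k2$ edges. It is a $k$-clique.

*Case 2: $|X'|\le k+1$.* Call an edge in $B$ *solitary* if both its ends are in $X$ and it shares no end with another edge in $B$. Let $z$ count the solitary edges. Let $Y$ consist of the vertices of $X$ incident with a nonsolitary edge in $B$.

Two vertices have the same nonempty trace only if they are the ends of a solitary edge. So the vertices of $X$ have $|Y|+z$ distinct nonempty traces, and $|Y|\le k+1$. Every $v\in X'$ therefore has a neighbour in $X\setminus Y$. The connecting edge lies in $A$ and has trace $\{v\}$. Hence $|X'|+|Y|+z\le\tau$.

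If $\varepsilon_B=1$, then $\tau\le k$ and $\ell\le|B|\le|X'|+z+e(X'\cup Y)$. As in Case 1, $X'\cup Y$ is a $k$-clique.

If $\varepsilon_B=0$, then no edge in $B$ meets $X'$, and

$$\ell\le|X'|+z+e(Y)\le k+1-|Y|+e(Y).$$

For $|Y|\le k$, the right-hand side is at most $\max\{k+1,\,1+\binom k2\}<\ell$. So $|Y|=k+1$ and $e(Y)\ge\binom{k+1}2$, which makes $Y$ a clique. This proves the claim.

Finally, add $|W|-2\ell$ variables that $f$ ignores, so that $n=2|W|-2\ell$, and set $r=k+3$. The new variables do not affect multiplicities. Every bisection leaves at least $\ell$ elements of $W$ on each side. Conversely, the vertices and edges of a $k$-clique, together with all new variables, form a set of size $n/2$. Thus a bound set of size $n/2$ and multiplicity at most $r$ exists if and only if $G$ has a $k$-clique. ∎

## 8 Conclusion and Related Work

For completely specified functions given by OBDDs, choosing a bound set takes polynomial time for every fixed multiplicity, with an exponent of optimal order under ETH. Our setting complements that of [15]. There the factors have bounded width and may share all their variables. Here they have arbitrary width, and their disjoint sets of variables must be discovered. The finite-state computation of Section 5.3 is in the spirit of the automata used in [15].

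The closest structural results concern other cut functions. Bojańczyk, Pilipczuk, Przybyszewski, Sokołowski and Stamoulis [4] describe the vertex sets of small cut-rank in a graph. Oum and Sokołowski [16] extend this to integer-valued symmetric submodular functions, and obtain a bisection algorithm. Our use of a small pair of sets and a system of implications follows their pattern, which goes back to the blocking sequences of Geelen [11]. Their argument relies on submodularity, which fails in general for the logarithm of the rank of a tensor across a cut [6]. Lemma 3.2 takes its place.

The differentiation argument in that lemma is of the kind used for generalized Wronskians. For $P=Q=\emptyset$, Lemma 3.3 becomes the test for variable-disjoint factors of a multilinear polynomial used by Shpilka and Volkovich [19]. Ranks of charts along a given variable tree are studied by de Colnet and Szeider [9].

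Our results do not cover functions with unspecified values, or an unbounded number of parts or shared variables. The factor $c(m,r)$ in our construction is doubly exponential in $mr^{2m}$, and we have not tried to reduce it. It would also be interesting to remove the oracle from Theorem 6.2 for representations such as Horn formulas, where satisfiability is easy but counting is hard.

## A Omitted Proofs

*Proof of Lemma 2.3.* Item 1 follows from the product construction for OBDDs [5] and path counting. The product has at most $|D|^q$ states per layer.

For Item 2, maintain a nonsingular submatrix $S$ with rows $\alpha_1,\dots,\alpha_j$ and columns $\beta_1,\dots,\beta_j$, starting with $j=0$. Define

$$e(\alpha,\beta)=f(\alpha,\beta)-\sum_{s,t\in[j]}f(\alpha,\beta_t)\,(S^{-1})_{ts}\,f(\alpha_s,\beta).$$

This is the Schur complement of $S$. If $e$ is identically zero, then $\mathrm{rk}(A)=j$. If $e(\alpha,\beta)\ne0$, adding row $\alpha$ and column $\beta$ gives a larger nonsingular submatrix.

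The sum of $e^2$ over any subcube is a rational linear combination of $O((j+1)^4)$ numbers, each counting the common models of at most four restrictions. The coefficients have polynomial bit length. By Item 1, the sum can be computed in polynomial time. We can therefore test whether $e$ is zero, and otherwise find a nonzero entry by fixing one variable at a time. We stop when $e$ is zero or $j=q$.

For Item 3, use Item 2 to find a column basis $\beta_1,\dots,\beta_k$, where $k\le r$. The equivalence classes correspond to the patterns of $f(\cdot,\beta_1),\dots,f(\cdot,\beta_k)$. Item 1 and the product construction give the representatives and the OBDDs. ∎

*Proof of Lemma 3.4.* The matrix $M_{P,Q}$ has at most $2^r$ rows and columns. So it suffices to test $2^{O(r^2)}$ minors, each of order $q\le r+1$, for being the zero polynomial. One could use the identity test of Raz and Shpilka [17]. We give a direct argument.

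Let $\Delta$ be the minor with rows $\alpha_1,\dots,\alpha_q$ and columns $\beta_1,\dots,\beta_q$, and let $R=V\setminus(P\cup Q)$. The sum of the squares of the coefficients of $\Delta$ is

$$\sum_{\pi,\pi'}\mathrm{sgn}(\pi)\,\mathrm{sgn}(\pi')\,N_{\pi,\pi'},$$

where $\pi,\pi'$ range over the permutations of $[q]$. Here $N_{\pi,\pi'}$ counts the tuples $(\gamma_1,\dots,\gamma_q,\gamma'_1,\dots,\gamma'_q)$ of assignments to $R$ such that

$$f(\alpha_s,\beta_{\pi(s)},\gamma_s)=f(\alpha_s,\beta_{\pi'(s)},\gamma'_s)=1\quad\text{for all }s\in[q],$$

and $\sum_s\gamma_s=\sum_s\gamma'_s$ as integer vectors.

The last condition can be checked one variable at a time. Thus $N_{\pi,\pi'}$ counts accepting paths in a product of $2q$ copies of $D$. At a variable of $P\cup Q$, each copy follows its fixed bit. At a variable of $R$, the copies may follow any $2q$ bits whose two halves have equal sums. These paths can be counted in time $4^q|D|^{O(q)}$.

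The minor $\Delta$ is zero if and only if the displayed sum is zero. The total time is $2^{O(r^2)}|D|^{O(r)}$. ∎
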